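# The Cost of a Unique Equilibrium in Strategic Interaction on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha and Kulkarni [4] bounded the maximum aggregate play and welfare over the equilibria of the network game of Bramoullé, Kranton and D'Amours [3], and proposed studying how a planner should edit the network. Because the game can have many equilibria, these maxima may be far above what the planner can ensure. We determine, up to a constant factor in the worst case, how many link changes close this gap.

Let the substitutability be $\delta\in(0,1)$, let the network have $n$ agents and average degree $d\ge1/\delta$, and let the planner add or delete any $B\le n^2$ links. Once $B$ exceeds a large multiple of $n\sqrt{d/\delta}$, she can create a network with a *unique* equilibrium that is nearly as good, in aggregate play or in welfare gain over autarky, as the best equilibrium of any network within the same budget. This value is approximated by a formula that does not involve equilibria. The threshold has the right order whenever $C/\delta^2\le d\le n$, for an absolute constant $C$: on some networks with degrees at most $d$, a small multiple of it secures only an $O(1/\sqrt{\delta d})$ fraction of the maximum aggregate play. For fixed $\delta$ the threshold is also $O(d\alpha\log(d+2))$, where $\alpha$ is the independence number.

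## 1 Introduction

When agents benefit from the efforts of their neighbours, the pattern of links determines who can afford to free ride. It often does not determine who will. In the public goods game of Bramoullé and Kranton [2], every maximal independent set supports an equilibrium. Bramoullé, Kranton and D'Amours [3] allowed efforts to be imperfect substitutes, at a rate $\delta<1$. They proved that the equilibrium is unique if $\delta|\lambda_{\min}|<1$, where $\lambda_{\min}$ is the lowest eigenvalue of the network. Outside this range, equilibria of the same network can have very different aggregate outcomes.

One response is to study the best equilibrium. Pandit and Kulkarni [9] showed that for $\delta=1$ the maximum aggregate play is given by the independence number $\alpha$. Chadha and Kulkarni [4] extended this approximately to $\delta$ near $1$, and related maximum welfare to $\alpha$ and the degrees. Their aim was to guide a planner who changes the network, and they left the formal study of such changes open. The main difficulty is that the planner chooses the network but not the equilibrium played on it. She needs to know how much of the maximum she can guarantee, and at what cost.

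We answer this question for every $\delta\in(0,1)$, for a planner who can add and delete arbitrary links at unit cost. Let the network have $n$ agents and average degree $d\ge1/\delta$. If her budget, which we take to be at most $n^2$, is much larger than $n\sqrt{d/\delta}$, then multiplicity costs her almost nothing. She can make the equilibrium unique and still obtain nearly the value available to a planner who has the same budget and also selects the equilibrium (Theorem 3.1). This holds on every network, and in expectation for each agent separately. The threshold is only a fraction of order $1/\sqrt{\delta d}$ of the existing links.

Below the threshold the conclusion fails badly. For degrees at least a large multiple of $1/\delta^2$, we construct networks whose best equilibrium has aggregate play at least $n/2$. Yet every intervention costing a small multiple of $n\sqrt{d/\delta}$ leaves equilibria with aggregate play $O(n/\sqrt{\delta d})$ (Theorem 4.1).

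The independence number also plays a new role. For fixed $\delta$, a budget of order $d\alpha\log(d+2)$ is enough in Theorem 3.1. For Erdős–Rényi networks of large degree this is $O(n\log^2d)$. For dense networks with $\alpha$ between a large constant and $\sqrt n$, the bound is optimal in the worst case up to the logarithm (Theorem 4.2).

The interventions use a few agents, called guards, whose links are arranged so that their neighbours free ride in every equilibrium. They do not restore the eigenvalue condition of [3], which can require about as many changes as there are links. The simpler of our two constructions also applies to heterogeneous nonlinear best responses of the kind studied by Allouch [1] (Theorem 3.2).

The closest earlier work is by Kempe, Yu and Vorobeychik [8]. They edit links in binary public goods games so that a desired profile becomes one of the equilibria. Sun, Zhao and Zhou [11], Galeotti, Golub and Goyal [6], and Dasaratha and Shah [5] study interventions under spectral conditions that already ensure uniqueness. The requirement that a desired outcome be the only equilibrium is familiar from the contracting models of Segal [10] and Winter [13], where the instrument is money. We know of no earlier bounds on the number of link changes it requires in the present game.

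### 1.1 Organisation of the paper

Section 2 describes the game and the planner's problem. Section 3 introduces guards and gives the guarantees for aggregate play and welfare. Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Model

A network $G$ is a simple undirected graph on a set $V$ of $n$ agents. We write $N_G(i)$ for the neighbours of $i$, $d_i$ for her degree, $d$ for the average degree and $\alpha$ for the independence number. For $S\subseteq V$, the induced network is $G[S]$ and its number of links is $e_G(S)$. For a vector $x$ we put $x(S)=\sum_{i\in S}x_i$, and $t_+=\max\{t,0\}$. Throughout,
$$\delta\in(0,1),\qquad k=\lceil1/\delta\rceil,\qquad\text{so that } k\ge2 \text{ and } 1\le\delta k<2.$$

Agent $i$ chooses an effort $x_i\ge0$ and receives the spillover $y_i=\delta\,x(N_G(i))$. Her utility is $b(x_i+y_i)-cx_i$, where $b$ is increasing, differentiable and strictly concave. We choose units so that $b'(1)=c$.

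### 2.1 Equilibria and welfare

A profile $x$ is a Nash equilibrium if and only if
$$x_i=(1-y_i)_+\quad\text{for all } i\in V.\tag{1}$$
It is *specialized* if every $x_i$ is $0$ or $1$. Its *aggregate play* is $x(V)$. We use the potential of [3], scaled as
$$P_G(x)=\sum_{i\in V}(2x_i-x_i^2)-2\delta\sum_{ij\in E(G)}x_ix_j.$$
As a function of $x_i$, this is $2x_i(1-y_i)-x_i^2$ plus a constant. Hence every local maximizer of $P_G$ on $[0,1]^V$ is an equilibrium, and equilibria exist. By (1), $P_G(x)=x(V)$ at every equilibrium.

An isolated agent has utility $b(1)-c$. By (1), the equilibrium utility of agent $i$ exceeds this by $g(y_i)$, where
$$g(y)=\begin{cases}cy,&0\le y\le1,\\ c+b(y)-b(1),&y\ge1.\end{cases}$$
The function $g$ is increasing and concave, with $g(0)=0$. We call $\sum_ig(y_i)$ the *welfare gain*.

### 2.2 The planner's problem

Let $\operatorname{dist}(G,H)$ be the number of pairs linked in exactly one of two networks $G,H$ on $V$. A planner with budget $B$ can replace $G$ by any $H$ with $\operatorname{dist}(G,H)\le B$. She values an equilibrium of $H$ by
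$$F=\sum_{i\in V}\big(v_ix_i+w_ig(y_i)\big),$$
where $v_i,w_i\ge0$ are given weights. Aggregate play and welfare gain are special cases. Maximizing over networks within the budget gives three values:

- $\overline F(B)$, if the best equilibrium of $H$ is played;
- $\underline F(B)$, if the worst equilibrium of $H$ is played;
- $F^{u}(B)$, if $H$ is required to have exactly one equilibrium (the value is $0$ if there is no such $H$).

Clearly $F^u(B)\le\underline F(B)\le\overline F(B)$. The maxima studied in [4] correspond to $\overline F(0)$.

## 3 Aggregate play and welfare under intervention

We first show how to force a chosen set of agents to free ride. We then use this to solve the planner's problem for budgets above a threshold.

### 3.1 Guards

**Example 3.1.** Let $\delta\ge1/2$. Two non-adjacent hubs are each linked to the same $t\ge2$ peripheral agents. In one equilibrium only the hubs work, and in another only the periphery works.

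Now link the peripheral agents to one another, and let $X$ be their total effort. Each hub plays $(1-\delta X)_+$. An active peripheral agent $i$ would then have
$$x_i+y_i=(1-\delta)x_i+\delta X+2\delta(1-\delta X)_+>1,$$
contrary to (1). So only the first equilibrium survives. Giving the peripheral agents further neighbours does not affect the argument. $\square$

**Definition 3.1.** A *guard system* for $G$ consists of a set $\Gamma\subseteq V$ of guards and a graph $L$ on $V$ in which $\Gamma$ is independent, with the following property. Let $T\subseteq V\setminus\Gamma$, and let $H$ be any network on $V$ such that

1. $N_H(\gamma)=N_L(\gamma)\cap T$ for every $\gamma\in\Gamma$;
2. $H[T]$ contains every link of $G[T]$ and of $L[T]$.

Then all agents of $T$ play $0$ in every equilibrium of $H$. The *cost* of the system is $|E(L)|+\sum_{\gamma\in\Gamma}d_\gamma$.

A guard loses her original links, so we choose the guards at random to spread this loss. The first construction repeats Example 3.1. It extends the observation in [4] that a star with enough leaves has a unique equilibrium.

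**Lemma 3.1.** *For every integer $s$ with $k\le s\le n$, there is a random guard system in which each agent is a guard with probability at most $k/s$, and whose cost is always at most $ns+kn+knd/s$.*

*Proof.* List the agents by non-increasing degree. Cut the list into $\lfloor n/s\rfloor$ consecutive groups, all of size $s$ except the last, whose size lies in $[s,2s)$. Choose $k$ guards uniformly from each group. Let $L$ join any two agents of the same group unless both are guards. Then $|E(L)|\le ns$.

The guards of the first group have total degree at most $kn$. Any other guard has degree at most the average degree of the preceding group, so these guards have total degree at most $knd/s$. This proves the cost bound.

Let $T,H$ be as in Definition 3.1 and let $x$ be an equilibrium of $H$. Fix a group, and let $X$ be the total effort of its members in $T$. Each of its guards plays $(1-\delta X)_+$. If one of its members $i\in T$ were active, then
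$$1=x_i+y_i\ge(1-\delta)x_i+\delta X+\delta k(1-\delta X)_+\ge1+(1-\delta)x_i,$$
a contradiction. $\blacksquare$

If $\alpha$ is small, the existing links already limit the total effort of $T$. We can then omit the cliques and attach the guards through an expander. Put
$$\beta=\frac{1-\delta}2,\qquad \ell=\Big\lceil\frac{k+\ln(d+1)}\beta\Big\rceil,\qquad M=\Big\lceil\frac{8\ell k\alpha}\beta\Big\rceil.$$

**Lemma 3.2.** *If $M\le n$, there is a random guard system in which each agent is a guard with probability at most $2M/n$, and whose cost is always at most $3(d+1)M$.*

### 3.2 The value of a budget

Define
$$\tau(G)=\min\big\{n\sqrt{kd},\ (d+1)M\big\}.$$
For fixed $\delta$, the second term is $O((d+1)\alpha\log(d+2))$. Define also
$$\Phi(B)=\max\Big\{\sum_{i\in S}v_i+\sum_{i\notin S}w_i\,g\big(\delta(|N_G(i)\cap S|+a_i)\big)\Big\}.$$
The maximum is over sets $S\subseteq V$ and integers $0\le a_i\le|S\setminus N_G(i)|$, for $i\notin S$, such that $e_G(S)+\sum_{i\notin S}a_i\le B$. It describes a planner who appoints a set $S$ of specialists, pays to delete the links among them, and spends the remainder on new links to them. No equilibrium condition appears.

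**Theorem 3.1.** *Let $G$ be any network, let $\delta,\varepsilon\in(0,1)$, and suppose that*
$$\frac{21\,\tau(G)}{\varepsilon}+\frac{700\,kn}{\varepsilon^3}\le B\le n^2.\tag{2}$$

*(a) Let $x$ be any equilibrium, with spillovers $y$, of any network within distance $B$ of $G$. There is a random network, always within distance $B$ of $G$, that always has a unique equilibrium $x'$. This equilibrium is specialized, and with $y'$ denoting its spillovers,*
$$\mathbb E\,x'_i\ge(1-\varepsilon)x_i,\qquad \mathbb E\,g(y_i')\ge(1-\varepsilon)g(y_i)\qquad\text{for all } i\in V.$$

*(b) For all nonnegative weights, $F^u(B)\ge(1-\varepsilon)\overline F(B)$.*

*(c) The values $F^u(B)$, $\underline F(B)$ and $\overline F(B)$ all lie between $(1-\varepsilon)\Phi(B)$ and $\Phi(B)/(1-\varepsilon)$.*

Both sides of (b) have the same budget, so the cost of the guards is included. The equilibrium in (a) need not be stable or specialized.

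If $d\ge10^4k/\varepsilon^4$, then (2) holds for $B=\varepsilon|E(G)|$. Changing an $\varepsilon$ fraction of the links then guarantees a $1-\varepsilon$ fraction of the maximum aggregate play, or of the maximum welfare gain. For an Erdős–Rényi network of large degree, the usual first moment bound gives $\alpha=O(n\log d/d)$ with high probability. For fixed $\delta$, this gives $\tau(G)=O(n\log^2d)$.

For aggregate play, the formula in (c) is
$$\Phi(B)=\max\{|S|:e_G(S)\le B\},$$
the budgeted version of the independence number.

### 3.3 Preserving individual actions

Under a uniqueness condition on the active agents, most actions can be left exactly as they are. This requires neither linear best responses nor identical agents.

Suppose that agent $i$ responds to a total neighbouring effort $z$ by $f_i(z)$, where $f_i$ is continuous. Suppose also that, for some $\theta_i>0$ and a common integer $k\ge2$,
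$$f_i(z)=0\ \text{ for } z\ge\theta_i,\qquad \frac{\theta_i-z}{k}\le f_i(z)<\theta_i-z\ \text{ for } 0\le z<\theta_i.\tag{3}$$
Our model satisfies (3) with $\theta_i=1/\delta$. So does the model of [1] when autarkic contributions are positive and the marginal propensities to consume the public good lie in $(0,1-1/k]$.

**Theorem 3.2.** *Assume (3) and $d\ge k$. Let $S\subseteq V$, possibly empty, be such that the game on $G[S]$ has a unique equilibrium $x_S$. Then some network within distance $4n\sqrt{kd}$ of $G$ has a unique equilibrium. It equals $x_S$ on $S$, and at most $n\sqrt{k/d}$ agents outside $S$ are active.*

*Proof.* Let $s=\lceil\sqrt{kd}\rceil$. Group $V\setminus S$ by degree as in Lemma 3.1, using one group if $|V\setminus S|<s$. In each group appoint as guards the $k$ agents with the largest $\theta_i$, or all its agents if there are fewer than $k$. Delete the links of the guards. Then link any two members of a group unless both are guards.

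There are at most $k\max\{1,n/s\}\le n\sqrt{k/d}$ guards. As in Lemma 3.1, the number of changes is at most $ns+kn+knd/s\le4n\sqrt{kd}$.

An equilibrium $x$ exists by Brouwer's theorem. Suppose that a non-guard $i\notin S$ is active, and let $X$ be the total effort of the non-guards in her group. By (3), her effort plus that of her neighbours is less than $\theta_i$. Hence
$$X+\sum_\gamma f_\gamma(X)<\theta_i,$$
where the sum is over her $k$ guards. In particular $X<\theta_i\le\theta_\gamma$. So $f_\gamma(X)\ge(\theta_i-X)/k$ for each guard, which contradicts the display.

Thus all non-guards outside $S$ play $0$. It follows that each guard plays $f_\gamma(0)$ and that $S$ plays $x_S$. $\blacksquare$

In the linear model, the theorem applies to the active set $S$ of any equilibrium satisfying the stability condition $\delta|\lambda_{\min}(G[S])|<1$ of [3]. Such an equilibrium can be made unique while changing the actions of at most a $\sqrt{k/d}$ fraction of the agents.

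## 4 Networks that resist intervention

We now show that the threshold in Theorem 3.1 cannot be lowered in general. We first identify independent sets whose equilibria survive moderate editing. We then build networks containing so many of these sets, with such small overlaps, that a limited budget cannot disturb them all.

### 4.1 Robust independent sets

**Definition 4.1.** A nonempty independent set $\Lambda$ of $G$ is *$D$-robust* if, for every $X\subseteq\Lambda$ of size $\lfloor|\Lambda|/2\rfloor$, at most $|\Lambda|/100$ agents outside $\Lambda$ have fewer than $D$ neighbours in $X$.

**Lemma 4.1.** *Let $\Lambda$ be $D$-robust in $G$, with $D\ge4k$. Suppose that, in passing from $G$ to $H$, at most $D|\Lambda|/50$ links with an end in $\Lambda$ are deleted and at most $k|\Lambda|/40$ links inside $\Lambda$ are added. Other changes are unrestricted. Then $H$ has an equilibrium $x$ with*
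$$x(\Lambda)>|\Lambda|/2,\qquad x(V\setminus\Lambda)\le|\Lambda|/10.\tag{4}$$

**Lemma 4.2.** *Suppose that a set $U\subseteq V$ has $h$ partitions, each into $Q$ classes. Suppose that every class has size at least $a$ and is $D$-robust, with $D\ge4k$, and that any two agents share a class in at most $\kappa h$ of the partitions. If*
$$\operatorname{dist}(G,H)\le\frac{aQ}{400}\min\{D,\ k/\kappa\},$$
*then $H$ has at least $Q/2$ distinct equilibria, each satisfying (4) for some class $\Lambda$.*

*Proof.* Choose a partition and then one of its classes $\Lambda$, uniformly at random. A given pair of agents meets $\Lambda$ with probability at most $2/Q$, and lies inside $\Lambda$ with probability at most $\kappa/Q$. The two counts in Lemma 4.1 therefore have expectations at most $aD/200$ and $ak/400$.

By Markov's inequality, that lemma applies with probability at least $1-\frac14-\frac1{10}>\frac12$. So it applies to at least $Q/2$ classes of some partition. By (4), each of the resulting equilibria puts more than half of its total effort on its own class. These classes are disjoint, so the equilibria are distinct. $\blacksquare$

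### 4.2 Tightness of the threshold

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds. For every $\delta\in(0,1)$ and all integers $n,\Delta$ with $Ck^2\le\Delta\le n$, there is a network $G$ on $n$ agents, with maximum degree at most $\Delta$ and average degree at least $\Delta/10$, such that:*

*(a) $G$ has an equilibrium with aggregate play at least $n/2$ and welfare gain at least $n\,g(\delta\Delta)/20$;*

*(b) every network within distance $10^{-7}n\sqrt{k\Delta}$ of $G$ has at least two equilibria with aggregate play at most $7n/\sqrt{\delta\Delta}$ and welfare gain at most $8n\,g(\sqrt{\delta\Delta})$.*

Let $\delta\Delta\to\infty$. On these networks, a large multiple of $n\sqrt{k\Delta}$ changes guarantees nearly the best aggregate play, while a small multiple guarantees a vanishing fraction of it. The same is true of the welfare gain whenever $g(\sqrt y)/g(y)\to0$, as for power benefit functions.

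The next result concerns the second term of $\tau(G)$.

**Theorem 4.2.** *Let $q\ge32k$ be prime and let $n$ be a multiple of $q^2$. There is a network on $n$ agents, with $d\ge n/2$ and $\alpha=q$, such that every network within distance $n\alpha/3200$ of it has more than one equilibrium.*

*Proof.* Take $n/q^2$ copies of the set of polynomials of degree at most $1$ over $\mathbb F_q$, and fix $h=\lfloor q/4\rfloor$ points of $\mathbb F_q$. Link two agents if they lie in different copies, or if their polynomials differ at all $h$ points. Each agent has $h(q-1)\le n/4$ non-neighbours, so $d\ge n/2$.

Each of the $h$ points partitions the agents, by copy and value, into $Q=n/q$ independent classes of size $a=q$. An independent set lies in a single copy, and each copy is covered by the $q$ cliques of polynomials with a given slope. Hence $\alpha=q$.

Two agents share at most one class, so we can take $\kappa=1/h$. An agent outside a class is non-adjacent to at most $h\le q/4$ of its members. Since $\lfloor q/2\rfloor\ge3q/8$, each class is $q/8$-robust. Lemma 4.2 now gives the result. $\blacksquare$

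### 4.3 Restricted interventions

Theorem 3.1 uses both additions and deletions. With only one of them, uniqueness can cost a constant fraction of all links. The same is true of the eigenvalue condition.

**Proposition 4.3.** *Let $G$ be the complete bipartite network $K_{t,t}$, with $t\ge8k$.*

*(a) If $H$ has a unique equilibrium and is obtained from $G$ by deletions only, or by additions only, then $\operatorname{dist}(G,H)\ge t^2/150$.*

*(b) If $\delta|\lambda_{\min}(H)|<1$, then $\operatorname{dist}(G,H)\ge t^2-kt$.*

*Proof.* (a) Suppose that $B=\operatorname{dist}(G,H)<t^2/150$. Both sides of $G$ are $\lfloor t/2\rfloor$-robust. If all changes are deletions, Lemma 4.1 gives a different equilibrium for each side.

If all changes are additions, let $S$ be either side, and maximize $P_{H[S]}$ on $[0,1]^S$. Comparing with the constant profile $t/(t+2\delta B)$ shows that the maximizer has aggregate play at least $t^2/(t+2\delta B)\ge1/\delta$. Extended by zero, it is therefore an equilibrium of $H$. Again the two sides give different equilibria.

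(b) Let $z$ be $1$ on one side and $-1$ on the other, and let $A_H$ be the adjacency matrix of $H$. Then $-2t/\delta<z^\top A_Hz\le-2t^2+2\operatorname{dist}(G,H)$. $\blacksquare$

The assumption $\delta<1$ is also necessary. For $\delta=1$ every maximal independent set supports an equilibrium [2], so only the network with no links has a unique one.

## 5 Conclusion

For a planner who can add and delete links freely within a budget, the best-equilibrium benchmark of [4] becomes, up to a small loss, a guarantee once the budget is well above $n\sqrt{d/\delta}$ and $n/\delta$. For degrees at least a large multiple of $1/\delta^2$, no smaller order of budget works on all networks. A small independence number lowers the threshold.

Several questions remain. We have not given an efficient algorithm for $\Phi(B)$, and we do not know whether the logarithm in $\tau(G)$ is needed. Our interventions may also link any two agents. It would be useful to know which restrictions on new links still allow uniqueness at a small cost.

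## A Proofs

We use the following standard fact. If $t$ is an integer and $z\in[0,1]^V$ has $z(V)\le t$, then $z$ is a convex combination of indicator vectors of sets of size at most $t$. If $z(V)=t$, these sets have size exactly $t$.

### A.1 Proof of Lemma 3.2

Group the agents by degree as in Lemma 3.1, with $s=\lfloor n/M\rfloor\ge n/(2M)$. Choose one guard uniformly from each group. There are at least $M$ guards, and each agent is chosen with probability at most $2M/n$. The total degree of the guards is at most $n+nd/s\le n+2dM$.

Let $t=k\alpha$. We claim that each non-guard can be joined to at most $\ell$ guards so that the resulting graph $L$ satisfies
$$|N_L(X)|\ge(1-\beta)\ell|X|\quad\text{for all } X\subseteq V\setminus\Gamma \text{ with } |X|\le t.\tag{5}$$
This is the usual random construction of a lossless expander; see [7]. Let each non-guard draw $\ell$ guards independently and uniformly. If (5) fails for a set of size $j$, then more than $\beta\ell j$ of its $\ell j$ draws repeat an earlier draw. Each draw does so with conditional probability at most $\ell j/M$. With $r=\lceil\beta\ell j\rceil$, the failure probability is at most
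$$\binom{\ell j}{r}\Big(\frac{\ell j}M\Big)^r\le\Big(\frac{e\ell j}{\beta M}\Big)^r\le\Big(\frac j{et}\Big)^{\beta\ell j}.$$
There are at most $(en/j)^j$ sets of size $j$, and $n\le(d+1)\alpha$ by Turán's theorem. Since $\beta\ell\ge k+\ln(d+1)$, the total failure probability is at most
$$\sum_{j\ge1}\Big(\frac{en}{t}\,e^{-\beta\ell}\Big)^j\le\sum_{j\ge1}(2e)^{-j}<1.$$
This proves the claim. The cost is at most $n(\ell+1)+2dM\le3(d+1)M$.

Now let $T,H$ be as in Definition 3.1. Let $x$ be an equilibrium of $H$, and let $z$ equal $x$ on $T$ and $0$ elsewhere. Choose a maximal independent set of the subnetwork of $G$ induced by the support of $z$. Each of its members $i$ satisfies
$$\delta\big(z_i+z(N_G(i))\big)\le x_i+y_i=1,$$
and their closed neighbourhoods cover the support. Hence $z(T)\le\alpha/\delta\le t$.

For a guard $\gamma$ put $u_\gamma=z(N_L(\gamma))$, so that $x_\gamma=(1-\delta u_\gamma)_+$. The sum $\sum_\gamma\min\{1,u_\gamma\}$ is concave in $z$ and equals $|N_L(X)|$ at the indicator vector of $X$. By (5), it is at least $(1-\beta)\ell z(T)$. Also $\sum_\gamma u_\gamma\le\ell z(T)$. Since $u(1-\delta u)_+\ge\min\{1,u\}-\delta u$ for all $u\ge0$, we obtain
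$$\delta\sum_\gamma u_\gamma x_\gamma\ge\delta(1-\beta-\delta)\ell z(T)=\delta\beta\ell z(T)\ge z(T).$$
On the other hand, (1) gives
$$\delta\sum_\gamma u_\gamma x_\gamma\le\sum_{i\in T}z_iy_i=z(T)-\sum_{i\in T}z_i^2.$$
Therefore $z=0$. $\blacksquare$

### A.2 Proof of Theorem 3.1

Put $\hat g(y)=g(\max\{1,y\})$. This function is non-decreasing, and concavity of $g$ gives
$$\hat g(\lambda y)\ge\lambda\hat g(y)\quad\text{for } 0\le\lambda\le1.\tag{6}$$
All three parts follow from one statement.

**Claim.** *Assume (2). Let $\operatorname{dist}(G,H)\le B$, let $x\in[0,1]^V$ satisfy $\sum_{ij\in E(H)}x_ix_j\le kn$, and put $y_i=\delta x(N_H(i))$. There is a random network $H'$, always within distance $B$ of $G$, that always has a unique equilibrium $x'$. This equilibrium is specialized, and for every $i$,*
$$\mathbb E\,x_i'\ge(1-\varepsilon)x_i,\qquad \mathbb E\,g(y_i')\ge(1-\varepsilon)(1-x_i)\hat g(y_i).$$

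Let $\eta=\varepsilon/7$. By (2),
$$\eta B\ge3\tau(G)+2kn/\eta^2.\tag{7}$$

*Step 1: guards.* We choose a random guard system $(\Gamma,L)$ of cost at most $\eta B$, in which each agent is a guard with probability at most $\eta$.

Suppose that $\tau(G)=n\sqrt{kd}$ or that $\sqrt{kd}\le k/(2\eta^2)$. Take $s=\lceil\sqrt{kd}+k/\eta\rceil$. By (7),
$$ns+kn+knd/s\le2n\sqrt{kd}+2kn/\eta\le\eta B.$$
Since $B\le n^2$, this also gives $s\le n$. So Lemma 3.1 applies, and $k/s\le\eta$.

Otherwise $\tau(G)=(d+1)M<n\sqrt{kd}$, and $M/n<\sqrt{k/d}<2\eta^2$. Lemma 3.2 then gives cost at most $3\tau(G)\le\eta B$ and probability at most $4\eta^2\le\eta$.

*Step 2: specialists.* Form $S_0$ by including each agent $j$ independently with probability $x_j$. Let $Z=e_H(S_0)$, so that $\mathbb EZ\le kn$.

Also choose a uniformly random set $J$ of $r=\lceil\eta^{-2}\rceil$ agents. They will serve agents with few neighbours in $S_0$. By (7), $rn\le\eta B$, and hence $r/n\le\eta$. The guard system, $S_0$ and $J$ are chosen independently.

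*Step 3: meeting the budget.* Charge each $j\in S_0$ the amount
$$\pi_j=\tfrac12|N_G(j)\cap S_0|+\big|N_H(j)\setminus(N_G(j)\cup S_0)\big|\le n.$$
The total charge $\Pi$ counts the links of $G$ inside $S_0$, together with the links of $H$ that leave $S_0$ and are not in $G$. Hence $\Pi\le B+Z$.

If $\Pi\le(1-2\eta)B$, put $S_1=S_0$. Otherwise, place the agents of $S_0$ as consecutive arcs of lengths $\pi_j$ on a circle of length $\Pi$. Using fresh randomness, place an arc of length $\Pi-(1-2\eta)B$ uniformly on the circle. Let $S_1$ consist of the agents whose arcs it does not meet.

In both cases $\sum_{j\in S_1}\pi_j\le(1-2\eta)B$. Moreover, for $j\in S_0$,
$$\Pr(j\notin S_1\mid S_0,J)\le1-\frac{(1-2\eta)B-n}{B+Z}\le2\eta+\frac{n+Z}B.\tag{8}$$

*Step 4: the network.* Put $S=(S_1\cup J)\setminus\Gamma$ and $T=V\setminus(S\cup\Gamma)$. The network $H'$ has no links inside $S\cup\Gamma$. Its links are:

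- the links of $G$ and of $L$ inside $T$;
- the links of $L$ between $\Gamma$ and $T$;
- the links of $G$ between $S$ and $T$;
- all pairs between $J\setminus\Gamma$ and $T$;
- the links of $H$ between $S_1\setminus\Gamma$ and $T\setminus S_0$.

At most $\eta B$ changes involve a guard or a link of $L$. At most $rn\le\eta B$ changes involve a member of $J$. The remaining changes are covered by the charges of $S_1$. Hence $\operatorname{dist}(G,H')\le B$.

By Definition 3.1, the agents of $T$ play $0$ in every equilibrium of $H'$. All other agents have neighbours only in $T$, so they play $1$. Thus the equilibrium $x'$ is unique and specialized. By (1), $y_i'\ge1$ for $i\in T$.

*Step 5: efforts.* We have $\mathbb E[Z\mid i\in S_0]\le kn+n$, and every member of $S_1$ plays $1$. By (7) and (8), $\mathbb E\,x_i'\ge(1-3\eta)x_i$.

*Step 6: gains.* Fix $i$ with $x_i<1$, since the other case is trivial. Let $Y=|N_H(i)\cap S_0|$. Its mean is $\mu=y_i/\delta$ and its variance is at most $\mu$. Put $\xi=0$ if $\mu\le r$, and $\xi=\min\{1,|Y-\mu|/\mu\}$ otherwise. Then $\mathbb E\xi\le r^{-1/2}\le\eta$.

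Condition on $S_0$ and $J$, with $i\notin S_0\cup J$. Let $R$ be the larger of the sets $N_H(i)\cap S_0$ and $J$. Then $|R|\ge(1-\xi)\mu$. Put $R'=R\cap S\cap N_{H'}(i)$ if $i\in T$, and $R'=\emptyset$ otherwise.

An agent $j\in R$ can be missing from $R'$ only if $i\in\Gamma$, or $j\in\Gamma$, or $j\in S_0\setminus S_1$. By (8), this has conditional probability at most $4\eta+(n+Z)/B$. If $i\in T$, then $g(y_i')\ge\hat g(\delta|R'|)$. So in all cases (6) gives
$$g(y_i')\ge\frac{|R'|}{|R|}(1-\xi)\,\hat g(y_i),$$
and therefore
$$\mathbb E[g(y_i')\mid S_0,J]\ge\Big(1-4\eta-\frac{n+Z}B-\xi\Big)\hat g(y_i).$$
The event $i\notin S_0\cup J$ has probability at least $(1-\eta)(1-x_i)$. It is independent of $\xi$, and conditioning on it does not increase the mean of $Z$. Hence
$$\mathbb E\,g(y_i')\ge(1-\eta)(1-6\eta)(1-x_i)\hat g(y_i).$$
This proves the Claim.

*Parts (a) and (b).* If $x$ is an equilibrium of $H$, then (1) gives
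$$\sum_{ij\in E(H)}x_ix_j=\frac1{2\delta}\sum_ix_i(1-x_i)\le kn,\qquad (1-x_i)\hat g(y_i)=g(y_i).$$
So the Claim gives (a). Apply (a) to a network and equilibrium attaining $\overline F(B)$. Some realization of $H'$ has value at least $(1-\varepsilon)\overline F(B)$, which proves (b).

*Part (c).* In that realization, let $S'$ be the set of active agents, and let $a_i$ count the new links from $i\notin S'$ to $S'$. The pair $(S',a)$ is feasible for $\Phi(B)$, and $y_i'\le\delta(|N_G(i)\cap S'|+a_i)$. Thus $\Phi(B)\ge(1-\varepsilon)\overline F(B)$.

Conversely, take a pair $(S,a)$ attaining $\Phi(B)$. Form $H$ by deleting the links inside $S$ and adding $a_i$ links from each $i\notin S$ to $S$. The Claim, applied to the indicator vector of $S$, gives $F^u(B)\ge(1-\varepsilon)\Phi(B)$. $\blacksquare$

### A.3 Proof of Lemma 4.1

Let $\mathcal R=\{x\in[0,1]^V:x(\Lambda)\ge|\Lambda|/2\}$ and take $x\in\mathcal R$. Call an agent $i\notin\Lambda$ *uncovered* if $\delta x(N_H(i)\cap\Lambda)<1$. We first show that at most $|\Lambda|/10$ agents are uncovered.

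There is a random set $X\subseteq\Lambda$ of size $\lfloor|\Lambda|/2\rfloor$ with $\Pr(j\in X)\le x_j$ for every $j$. If $i\notin\Lambda$ has $x(N_G(i)\cap\Lambda)<D/2$, then by Markov's inequality she has fewer than $D$ neighbours in $X$ with probability at least $1/2$. By robustness, there are at most $|\Lambda|/50$ such agents.

At most $4|\Lambda|/50$ agents lose $D/4$ or more links to $\Lambda$. Every agent outside $\Lambda$ who is of neither kind has $x(N_H(i)\cap\Lambda)\ge D/4\ge k$, and so is covered. This proves the bound.

Keep in $P_H$ only the links between $\Lambda$ and its complement; this can only increase its value. An agent $i\notin\Lambda$ then contributes
$$2x_i\big(1-\delta x(N_H(i)\cap\Lambda)\big)-x_i^2,$$
which is at most $1$ if she is uncovered and at most $0$ otherwise. Hence
$$P_H(x)\le\sum_{j\in\Lambda}(2x_j-x_j^2)+|\Lambda|/10.$$
If $x(\Lambda)=|\Lambda|/2$, concavity bounds the right side by $0.85|\Lambda|$. The indicator vector of $\Lambda$ has potential at least $|\Lambda|-2\delta k|\Lambda|/40\ge0.9|\Lambda|$.

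A maximizer of $P_H$ on $\mathcal R$ therefore has $x(\Lambda)>|\Lambda|/2$. It is a local maximizer on $[0,1]^V$, and hence an equilibrium. By (1), covered agents play $0$, which gives (4). $\blacksquare$

### A.4 Proof of Theorem 4.1

We use the matrix Chernoff bound [12, Theorem 1.1] in the following form. Let $Z_j$ be independent positive semidefinite matrices of order $N$, with $\|Z_j\|\le R$, and let $\mu=\|\sum_j\mathbb EZ_j\|$. Then
$$\Pr\Big(\Big\|\sum_jZ_j\Big\|\ge8\mu\Big)\le Ne^{-\mu/R}.\tag{9}$$

Choose a prime $q$ with $\frac14\sqrt{\Delta/k}\le q\le\frac12\sqrt{\Delta/k}$, and put
$$p=\frac{\Delta}{4n},\qquad a=\frac n{4q},\qquad D=\frac{pa}{16}=\frac{\Delta}{256q}.$$
For large $C$ we have $q\ge\Delta^{1/4}$, $q^2\le n/8$ and $D\ge\sqrt{k\Delta}/128\ge\max\{4k,q/32\}$. Below, "with high probability" means with probability tending to $1$ as $C\to\infty$, uniformly in the other parameters.

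*Step 1: construction.* We split $V$ into sets $U$ and $I$ with $n/4\le|U|\le n/2$, and colour $U$ in $h$ ways with $q$ colours. Two agents of $U$ are *compatible* if their colours differ in all $h$ colourings. There are no links inside $I$. Each pair between $U$ and $I$ is linked with probability $p$. Links inside $U$ join only compatible agents, so every colour class is independent. Given the colours, all links are drawn independently.

*Case A: $n\le\Delta^{10}$.* Here $n\le q^{40}$, and we use a Reed–Solomon code. Among the polynomials of degree less than $40$ over $\mathbb F_q$, let $U$ be a union of $\lfloor n/(2q^2)\rfloor$ cosets of the space of polynomials of degree at most $1$. The colourings are the evaluations at $h=\lfloor q/4\rfloor$ distinct points. Compatible pairs are linked with probability $p$. Every class has size $|U|/q$, and two agents agree in at most $39$ colourings.

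*Case B: $n>\Delta^{10}$.* Here $q\le n^{1/20}$. Let $|U|=\lfloor n/2\rfloor$ and $h=\lfloor\frac{q-1}2\ln n\rfloor$. Choose all colours independently and uniformly. Two agents are compatible with probability $\rho=(1-1/q)^h\ge n^{-1/2}$. Compatible pairs are linked with probability $p/\rho\le1$. A given pair agrees in more than $4\ln n$ colourings with probability at most $(e/8)^{4\ln n}\le n^{-4}$.

In Case A, and with high probability in Case B, any two agents therefore share a class in at most $\kappa h$ colourings, where $\kappa=200/q$. Likewise every class has size between $a$ and $n/q$; in Case B this follows from Chernoff's bound.

*Step 2: one agent outside a class.* Fix a class $\Lambda$ of size at least $a$, and a set $X\subseteq\Lambda$ of size $\lfloor|\Lambda|/2\rfloor\ge3|\Lambda|/8$. Say that $i\notin\Lambda$ *fails* if she has fewer than $D$ neighbours in $X$.

If, given the colours, her expected number of neighbours in $X$ is at least $p|\Lambda|/8\ge2D$, then she fails with probability at most $e^{-D/4}\le q^{-2}$. This applies to every $i\in I$.

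In Case A it also applies to every $i\in U\setminus\Lambda$. The values at any two evaluation points are jointly uniform on $U$. So $i$ is incompatible with at most $(h-1)|\Lambda|/q\le|\Lambda|/4$ members of $\Lambda$, and is compatible with at least $|\Lambda|/8$ members of $X$.

In Case B, condition on the colouring that defines $\Lambda$. Write $\omega_j\in\Omega=\{1,\dots,q\}^{h-1}$ for the other colours of agent $j$, and give $\Omega$ the uniform measure. Let $K(\omega,\omega')$ be the indicator that $\omega$ and $\omega'$ differ in every coordinate.

The operator on $L^2(\Omega)$ with kernel $K$ is a tensor power of an operator with eigenvalue $1-1/q$ on the constants and $-1/q$ on their orthogonal complement. Put $\rho'=(1-1/q)^{h-1}\ge\rho$. The operator with kernel $K-\rho'$ then has norm $\rho'/(q-1)$. The independent random vectors $\varphi_j=K(\omega_j,\cdot)-\rho'$, for $j\in\Lambda$, therefore satisfy
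$$\|\varphi_j\|^2\le\rho',\qquad \|\mathbb E\,\varphi_j\otimes\varphi_j\|=\frac{\rho'^2}{(q-1)^2}.$$
By (9),
$$\Big\|\sum_{j\in\Lambda}\varphi_j\otimes\varphi_j\Big\|\le\frac{8|\Lambda|\rho'^2}{(q-1)^2}\tag{10}$$
except with probability at most $q^h\exp(-\sqrt n/(4q^3))$. Since $q\le n^{1/20}$, with high probability (10) holds for all $hq$ classes.

For the fixed class $\Lambda$, condition also on colours of its members that satisfy (10). Then
$$\Big\|\sum_{j\in X}\varphi_j\Big\|^2\le|X|\,\frac{8|\Lambda|\rho'^2}{(q-1)^2}\le\frac{4|\Lambda|^2\rho'^2}{(q-1)^2}.$$
The left side is the variance of the number of members of $X$ compatible with a given $i\in U\setminus\Lambda$. The mean of this number is at least $3\rho'|\Lambda|/8$. By Chebyshev's inequality, the number is at least $\rho'|\Lambda|/8$ except with probability at most $64/(q-1)^2$. When it is that large, $i$ expects at least $p|\Lambda|/8$ neighbours in $X$.

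*Step 3: robustness.* In both cases, under the conditioning just described, the agents outside $\Lambda$ fail independently, each with probability at most $\sigma=65/(q-1)^2$. Let $j=\lceil|\Lambda|/100\rceil$. The probability that, for some $X$, more than $|\Lambda|/100$ agents fail is at most
$$2^{|\Lambda|}\binom nj\sigma^j\le2^{|\Lambda|}(400eq\sigma)^{|\Lambda|/100}\le2^{-|\Lambda|}$$
for large $C$. Since $|\Lambda|\ge\sqrt n/4$ and $hq\le n$, with high probability every class is $D$-robust.

*Step 4: degrees.* Given her own colours, the degree of an agent is a sum of independent Bernoulli variables, with mean and variance at most $\Delta/4$. Apply the inequality $(z-\Delta/4)_+\le z^2/\Delta$ to the centred degree. It shows that the expected excess of the degree over $\Delta/2$ is at most $1/4$. With probability at least $3/4$, the total excess is therefore at most $n$. Fix an outcome with this property and those of Steps 1 and 3.

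Take also a bipartite graph $G_1$ in which every agent of $U$ has exactly $\lfloor\Delta/4\rfloor$ neighbours in $I$, and every agent of $I$ has at most that many in $U$. A cyclic arrangement gives one, since $|U|\le|I|$ and $\Delta/4\le|I|$. Let $G_0$ be the union of $G_1$ and the random links. All classes are still $D$-robust in $G_0$.

Remove at most $n$ random links so that no agent has more than $\lceil\Delta/2\rceil$ of them. Let $G$ be the union of $G_1$ and the remaining random links. Then $\operatorname{dist}(G,G_0)\le n$, the maximum degree of $G$ is at most $\Delta$, and its average degree is at least $\Delta/10$.

*Step 5: equilibria.* The set $I$ is independent in $G$, and each agent of $U$ has at least $\Delta/5\ge k$ neighbours in it. So its indicator vector is an equilibrium. Its aggregate play is at least $n/2$, and its welfare gain is at least $(n/4)\,g(\delta\Delta/5)\ge n\,g(\delta\Delta)/20$. This proves (a).

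Let $\operatorname{dist}(G,H)\le10^{-7}n\sqrt{k\Delta}$. For large $C$,
$$\operatorname{dist}(G_0,H)\le10^{-7}n\sqrt{k\Delta}+n\le\frac n{1600}\cdot\frac{\sqrt{k\Delta}}{800}\le\frac{aq}{400}\min\{D,k/\kappa\}.$$
By Lemma 4.2, applied to $G_0$, the network $H$ has at least $q/2\ge2$ equilibria with
$$x(V)\le1.1\,n/q\le7n/\sqrt{\delta\Delta}.$$
Each of them satisfies
$$\sum_iy_i\le\delta\big(\Delta\,x(V)+2\operatorname{dist}(G,H)\big)\le8n\sqrt{\delta\Delta}.$$
By concavity, its welfare gain is at most $n\,g(8\sqrt{\delta\Delta})\le8n\,g(\sqrt{\delta\Delta})$. This proves (b). $\blacksquare$
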